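\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Compute-Limited Edge Networks with Many Random-Walk Users: The Asymptotically Exact Tradeoff Between Delay and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
User mobility shifts load among the servers of a mobile edge computing (MEC) network, and the operator must either pay to rebalance it or let packets wait. We determine the best achievable delay-cost curve, with its constant, in a many-user limit. The polygonal cell layout, the connected wired topology and the multi-task services are arbitrary but fixed. Users perform slow, independent Gaussian random walks, packets are divisible, and costs are linear. Computation takes place at the servers and is the only rate-limited resource. With $m$ users per cell, capacities match mean loads up to a relative margin of order $\sigma=m^{-\alpha}$, where $0<\alpha\le 1/2$. We prove that the minimum delay at cost $\sigma h$ per packet is $(\frac43\Psi(h)+o(1))\sigma^3T$, where $T\ge\sigma^{-4}$ is the number of slots needed to diffuse across a cell. Here $\Psi$ is the value of an explicit convex flow problem, in which each cell boundary acts as a free link whose delay contribution is cubic in its load. A threshold algorithm attains this limit. Knowledge of the entire future only replaces $4/3$ by $\pi/6$. At zero cost and $\alpha=1/2$, oldest-first service is worse than the optimum by a factor of order at least $\sqrt m$.
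\end{abstract}

\section{Introduction}

Mobile edge computing (MEC) replaces one large data center by many small servers close to the user equipments (UEs). A small server enjoys little statistical multiplexing. As UEs move, some cells become overloaded while others have capacity to spare, and an overload lasts about as long as a UE takes to cross a cell. The operator can respond through three kinds of decisions:
\begin{itemize}
\item \emph{Task offloading:} pay to send some functions of a service to another server over the wired network;
\item \emph{Resource allocation:} pay for extra computation at the overloaded server;
\item \emph{Packet scheduling:} choose which packets wait, and for how long.
\end{itemize}

Cai, Llorca, Tulino and Molisch \cite{cai} formulated the joint problem for multi-hop networks with multi-task services. Building on \cite{feng,neely}, they obtained delay $O(V)$ at a cost within $O(1/V)$ of the minimum. Their guarantee is an upper bound, and it treats the topology as static. In their experiments, however, $100$ UEs perform slow Gaussian random walks among four servers. This leaves open what the best tradeoff is when the users move, and which policy attains it.

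Other work addresses parts of this question. Square-root and logarithmic tradeoffs are known for a fixed network as the cost gap vanishes \cite{bg,neely07,huang}. Lyapunov methods give achievability bounds under mobility \cite{urg,sun,liang}, and \cite{waseem} quantifies migration overhead and overprovisioning with queueing formulas. The idea that moving nodes can carry traffic goes back to Grossglauser and Tse \cite{gt}, and its delay was found up to constants in \cite{elgamal}. Capacity gains from inter-cell mobility, and schedulers that exploit mobility, are studied in \cite{bph,bhp}. To our knowledge, the optimal delay-cost curve of a multi-cell computing network with mobile users has not been determined, even asymptotically.

In this work we determine that curve for compute-limited networks with many slowly diffusing UEs and nearly fully loaded servers. Let $\sigma$ be the relative size of the load imbalances, and let $T$ be the time to cross a cell. Waiting for an overload to pass suggests a delay of order $\sigma T$. The optimal order is $\sigma^3T$. The reason is that a UE within distance $\sigma$ of a cell boundary has a good chance of crossing it within time $\sigma^2T$. If these UEs hold their own packets until handover, a fraction $\sigma$ of the load changes server for free, and other packets hardly wait. Our contributions, all for the model of Section~\ref{sec:model}, are as follows:
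\begin{itemize}
\item We find the limit of the whole delay-cost curve. It is a convex flow problem, which depends on the service chains through only two numbers. The converse covers all routing, processing and scheduling policies.
\item We give a threshold algorithm that approaches every point of the curve. We also solve the problem for a controller that knows the future. Wherever the limiting delay is positive, this knowledge is worth a factor of exactly $8/\pi$.
\item We show that oldest-first service at zero cost loses a factor of order at least $1/\sigma$ whenever overloads occur. We also evaluate the limiting curve, up to constants, for large square grids.
\end{itemize}
The converse uses Lagrangian decoupling of users, as in \cite{whittle}. The algorithm re-solves a static problem periodically, as in discrete-review control \cite{harrison}.

\section{System Model}\label{sec:model}

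Consider a flat rectangular torus of area $N$, divided into $N\ge2$ cells $A_1,\dots,A_N$. Cell $A_i$ is a finite union of polygons, has area $a_i>0$, and is served by edge server $i$. The common boundary of $A_i$ and $A_j$ has length $L_{ij}\ge0$. The servers are joined by a connected, undirected wired graph, which need not be related to the cell layout. We write $[x]^+=\max\{x,0\}$.

\subsection{Mobility and Access Model}

There are $mN$ UEs. We take $T$ slots as the unit of time, so slots occur at $t=0,1/T,2/T,\dots$. The positions $X_u(t)$ are independent standard Brownian motions with independent uniform starting points. Thus each UE takes a Gaussian step of variance $1/T$ per coordinate in each slot. Let $m\rho_i(t)$ be the number of UEs in $A_i$.

A UE can exchange its own packets with the server of its current cell. UEs do not compute and do not relay for each other.

\subsection{Service Model}

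We use the function chains of \cite{cai}. Service $\phi$, from a finite set, consists of functions $k=1,\dots,M_\phi-1$ with positive scaling factors $\xi_\phi^{(k)}$ and workloads $r_\phi^{(k)}$. Per unit of input, the size at stage $k$, the work of function $k$, and the total work are
\[
s_{\phi,k}=\prod_{l<k}\xi_\phi^{(l)},\qquad w_{\phi,k}=s_{\phi,k}\,r_\phi^{(k)},\qquad w_\phi=\sum_k w_{\phi,k}.
\]
The result, which is stage $M_\phi$, must return to the UE that issued the request.

The vectors of arrivals are bounded, i.i.d.\ over UEs and slots, and independent of the motion. Service $\phi$ has mean $\lambda_\phi>0$ per UE and slot. We choose the units of data and work so that $\sum_\phi\lambda_\phi=\sum_\phi\lambda_\phi w_\phi=1$. Packets are infinitely divisible, and each piece has its own route and delivery time.

\subsection{Queueing System}

Packets at any stage may wait at their UE or at any server, and different functions may run at different servers. Server $i$ can perform
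\begin{equation}\label{eq:cap}
C_i=m(a_i+\sigma\beta_i),\qquad \sigma=m^{-\alpha},\quad 0<\alpha\le\tfrac12,
\end{equation}
units of work per slot. The $\beta_i$ may have either sign, but their mean $\bar\beta$ is positive. The case $\alpha=1/2$ is square-root provisioning \cite{hw}. For $\alpha<1/2$, the imbalance comes from underprovisioned cells with $\beta_i<0$.

Work beyond $C_i$ costs $c_i\in(0,\infty]$ per unit, where $c_i=\infty$ means a hard limit. Sending a unit of data over wired link $(i,j)$ costs $c_{ij}=c_{ji}>0$. These are the only charges.

The network is \emph{compute-limited}: wireless and wired links have no rate limit, and any sequence of transmissions and computations fits within one slot if the servers have the capacity.

\subsection{Problem Formulation}

Let $h_1(t)$ be the total cost in slot $t$. Let $Q(t)$ be the amount of undelivered packets at the end of that slot, measured by input size as in \cite{cai}. The cost per packet and the average delay in slots are
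\[
\overline{h_1}=\limsup_{n\to\infty}\frac1{mNn}\sum_{k<n}\E\,h_1(k/T),\qquad
\overline{h_2}=\limsup_{n\to\infty}\frac1{mNn}\sum_{k<n}\E\,Q(k/T).
\]
The network starts empty. A \emph{causal} policy uses the positions and arrivals up to the current slot. A \emph{clairvoyant} policy also knows all future positions and arrivals. Both may randomize, and neither may serve a packet before it arrives. For each class, we seek
\[
D_m(h)=\inf\{\overline{h_2}:\ \overline{h_1}\le\sigma h\},\qquad h\ge0 .
\]
We let $m\to\infty$ with any $T=T_m\ge\sigma^{-4}$. The layout, services, arrival law, costs, $\alpha$ and $\beta$ stay fixed.

\begin{remark}
Unlike \cite{cai}, the model omits fading, transmit power, link capacities, overlapping coverage and computation at the UEs. It replaces setup costs by a linear surcharge, and it includes mobility in the analysis. The condition on $T$ says that motion is slow. In the experiments of \cite{cai}, $m=25$ and the step variance is $10^{-2}\,\mathrm{m}^2$, so $T\ge m^2$ for any cell wider than $2.5$ meters.
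\end{remark}

\section{MEC Network Tradeoff Curve}

The services enter the answer through the two numbers
\begin{equation}\label{eq:gamma}
\gamma=\min_{\phi,\ 1\le k<l\le M_\phi}\frac{s_{\phi,k}+s_{\phi,l}}{w_{\phi,k}+\dots+w_{\phi,l-1}},\qquad
K=\sum_\phi\lambda_\phi w_\phi^{3/2}.
\end{equation}
Thus $\gamma$ is the least round-trip traffic per unit of work among all contiguous sub-chains.

The scaled load fluctuation $G^m(t)=(\rho(t)-a)/\sigma$ has zero sum and bounded fourth moments. It converges in law to a vector $G$. If $\alpha=1/2$, then $G$ is centered Gaussian with covariance $\operatorname{diag}(a)-aa^{\mathrm T}/N$. If $\alpha<1/2$, then $G=0$.

A \emph{plan} consists of three kinds of nonnegative variables: extra capacities $x_i$, with $x_i=0$ if $c_i=\infty$; wired flows $y_{ij}$ on directed wired links; and handover flows $z_{ij}$ on ordered pairs with $L_{ij}>0$. The plan is \emph{feasible} for a zero-sum vector $g$ if
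\begin{equation}\label{eq:feas}
g_i+\sum_j(y_{ji}-y_{ij})+\sum_j(z_{ji}-z_{ij})\le\beta_i+x_i\qquad\text{for all }i .
\end{equation}
Its cost and delay are
\[
H(x,y)=\sum_ic_ix_i+\gamma\sum_{(i,j)}c_{ij}y_{ij},\qquad
d(z)=\sum_{(i,j)}\frac{z_{ij}^3}{(KL_{ij})^2}.
\]
A \emph{planning rule} is a measurable map that assigns a feasible plan to each $g$. Define
\begin{equation}\label{eq:psi}
\Psi(h)=\inf_{\text{planning rules}}\Big\{\tfrac1N\E\,d(z(G)):\ \tfrac1N\E\,H(x(G),y(G))\le h\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, $\Psi$ is finite, convex, nonincreasing and continuous on $[0,\infty)$. For every $h\ge0$,
\[
\lim_{m\to\infty}\frac{D_m(h)}{\sigma^3T}=\chi\Psi(h),\qquad
\chi=\begin{cases}4/3&\text{for causal policies},\\ \pi/6&\text{for clairvoyant policies}.\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
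\end{IEEEproof}

The theorem includes $h=0$. With square-root provisioning, the wired links can be switched off altogether at a delay of order $Tm^{-3/2}$. A frozen-topology analysis cannot see this. With probability bounded away from zero, a frozen configuration overloads some cell, and zero cost then means infinite delay.

\section{MEC Network Control}

\subsection{Server Prices}

The static problem has a dual with one price per server. Define the compact set
\[
\F=\{f:\ \min_if_i=0,\ f_i\le c_i,\ |f_i-f_j|\le\gamma c_{ij}\text{ on every wired link}\}.
\]

\begin{proposition}\label{prop:dual}
For $\theta>0$ and zero-sum $g$, the minimum of $H+\theta\chi d$ over feasible plans equals $\max_{f\in\F}W(f,g)$, where
\[
W(f,g)=\langle f,g-\beta\rangle-\frac{2K}{3\sqrt{3\chi\theta}}\sum_{(i,j)}L_{ij}\big([f_i-f_j]^+\big)^{3/2}.
\]
At the optimum, $z_{ij}=KL_{ij}\sqrt{[f_i-f_j]^+/(3\chi\theta)}$.
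\end{proposition}
\begin{IEEEproof}
The constraints \eqref{eq:feas} are linear and can be met (Appendix~\ref{app:main}), so strong duality holds with multipliers $f\ge0$. Minimizing the Lagrangian over $x$ and $y$ gives the inequalities in $\F$. Minimizing $\theta\chi z^3/(KL_{ij})^2-(f_i-f_j)z$ over $z\ge0$ gives $z_{ij}$ and $W$. Since $\sum_i(g_i-\beta_i)<0$, subtracting $\min_if_i$ from all prices cannot decrease $W$.
\end{IEEEproof}

Hence a wired link is used only when its price difference reaches $\gamma c_{ij}$, whereas a boundary carries load at every positive price difference.

\subsection{Handover-Aware Network Control (HANC) Algorithm}\label{sec:alg}

Set
\begin{equation}\label{eq:scales}
\tau=\sigma^{1.9},\qquad r=\sigma^{0.9},\qquad \eta=\sigma^{1.4},
\end{equation}
with $\tau$ rounded up to a whole number of slots.

The union $\Gamma$ of the cell boundaries consists of finitely many segments that meet only at vertices. Call a point \emph{regular} if it is farther than $C_\Gamma r$ from all vertices. We fix $C_\Gamma>2$ so that, for large $m$, the disc of radius $2r$ around a regular point meets at most one segment. A regular point of $A_i$ at distance $\delta\le r$ from $\Gamma$ then \emph{faces} a unique cell $A_j$ across a straight line.

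Time is divided into epochs of length $\tau$. At the start of an epoch, the servers count their UEs and evaluate a fixed planning rule at $G^m$, obtaining $(x,y,z)$. Exceptional packets are placed in a \emph{reserve} class. If $|G^m|>\log m$, we put $x=y=z=0$, and all packets of the epoch go to the reserve. Every waiting packet stays in its UE.

\subsubsection{Offloading Decision}
Choose a sub-chain that attains $\gamma$. Let it belong to service $\phi^\star$ and have work $w^\star$. For each wired link $(i,j)$, offload a fraction $\sigma y_{ij}/(a_i\lambda_{\phi^\star}w^\star)$ of every service-$\phi^\star$ arrival in $A_i$. The sub-chain runs at $j$ and the other functions run at $i$, all in the arrival slot.

\subsubsection{Holding Decision}
Each remaining packet, of service $\phi$ and arriving in $A_i$, is treated as follows.
\begin{itemize}
\item If its UE is at a nonregular point or within $\eta$ of $\Gamma$, the packet goes to the reserve.
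\item Otherwise, if the UE faces $A_j$ at distance $\delta$, let $Y$ be its signed distance to the separating line, starting from $\delta$. Put
\begin{equation}\label{eq:b}
b=\frac{2\sigma z_{ij}\sqrt{w_\phi}}{KL_{ij}} .
\end{equation}
\emph{Causal version:} if $\delta<b$, hold the packet, and release it in the first slot with $Y\le-\eta$ or $Y\ge b$.

\emph{Clairvoyant version:} if $Y\le-\eta$ in some slot within time $\pi b^2/8$, hold the packet, and release it in the first such slot.
\item In all other cases, release the packet at once.
\end{itemize}
A released packet joins the first-come-first-served list of the server in whose cell it is released. A held packet goes to the reserve if its UE moves farther than $r$ from the arrival point. A listed packet goes to the reserve if its UE changes cell or if it has been listed for longer than $\sigma^{3.1}$. All packets unserved at the end of the epoch go to the reserve.

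\subsubsection{Computing Decision}
Server $i$ makes capacity $C_i+m\sigma x_i$ available in each slot. It sets aside $m\sigma\varepsilon$ for reserve packets of UEs currently in $A_i$, where $\varepsilon>0$ is a parameter. The rest goes first to the offloaded packets and then to the list. Listed and reserve packets are uploaded, fully processed and returned in the slot in which they are served.

For the flows of Proposition~\ref{prop:dual}, the causal threshold \eqref{eq:b} is simply $b=\sigma\sqrt{w_\phi[f_i-f_j]^+/\theta}$.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:alg}
In the model of Section~\ref{sec:model}, fix $h\ge0$ and $\zeta>0$. There are a planning rule and an $\varepsilon>0$, independent of $m$, such that for all large $m$ each version of HANC satisfies
\[
\overline{h_1}\le\sigma h,\qquad \overline{h_2}\le(\chi\Psi(h)+\zeta)\,\sigma^3T .
\]
\end{theorem}
\begin{IEEEproof}
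See Appendix~\ref{app:alg}.
\end{IEEEproof}

HANC lets a few packets wait while younger ones are served. To see that this matters, consider the zero-cost \emph{oldest-first} policy. Packets wait at their UEs, and each server $i$ uses its capacity $C_i$ to complete the oldest packets currently in its cell. With one service and constant arrivals, this serves the longest queues first. That is the principle behind max-weight scheduling, although the policy is not the algorithm of \cite{cai}.

\begin{theorem}\label{thm:fcfs}
In the model of Section~\ref{sec:model}, suppose $\PP(G_i>\beta_i)>0$ for some $i$, which always holds for $\alpha=1/2$. Then there is $c>0$ such that oldest-first has $\overline{h_2}\ge c\sigma^2T$ for all large $m$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fcfs}.
\end{IEEEproof}

\section{Examples}

\subsection{Two Cells}

Let $N=2$ and $c_1=c_2=\infty$. At most one cell is overloaded, by the amount $U=[G_1-\beta_1]^++[G_2-\beta_2]^+$. Minimizing $H+\theta\chi d$ gives handover flow $\min\{U,\nu\}$ for a threshold $\nu$, and the rest goes by wire. As $\nu$ ranges over $[0,\infty]$, the curve is
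\[
h=\frac{\gamma c_{12}}2\,\E[U-\nu]^+,\qquad \Psi(h)=\frac{\E\min\{U,\nu\}^3}{2(KL_{12})^2}.
\]
The initial cost saving therefore grows as the cube root of the permitted delay.

\subsection{Choice of the Offloaded Tasks}

Take the two services simulated in \cite{cai}, in the units used there. For the first function, the second function and the whole chain, the ratios in \eqref{eq:gamma} are $600$, $1200$, $3600/7$ for Service~1, and $800/3$, $150$, $140$ for Service~2. On every layout, it is thus asymptotically optimal to send only whole Service~2 requests over the wired links.

\subsection{Large Grids}

\begin{proposition}\label{prop:grid}
Let the cells be the unit squares of an $n\times n$ torus, with $n$ a power of two and unit-cost wired links between adjacent cells. Let $\alpha=1/2$, $c_i=\infty$, $\beta_i=\bar\beta$, and $R=\min\{n,1/\bar\beta\}$. There are absolute constants $c,C>0$ such that, for $R\ge C$,
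\begin{align*}
c(\log R)^{3/2}\le K^2\Psi(h)\le C(\log R)^{3/2}\qquad&\text{if }h\le c\gamma\sqrt{\log R},\\
\Psi(h)=0\qquad&\text{if }h\ge C\gamma\sqrt{\log R}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:grid}.
\end{IEEEproof}

The factor $\sqrt{\log R}$ is the planar matching phenomenon of Ajtai, Koml\'os and Tusn\'ady \cite{akt}. Once the limit $m\to\infty$ is taken, the scaled zero-cost delay grows at most polylogarithmically as spare capacity vanishes, whatever the size of the grid.

\section{Conclusions}

We determined the many-user limit of the optimal delay-cost curve for compute-limited MEC networks with slowly diffusing users and nearly full servers. Cell boundaries form a second, free transport network, which a threshold rule uses optimally. The exponent three and the factor $8/\pi$ come from Brownian motion near a boundary. Other mobility models, and radio links whose rate or power limits bind, are not covered by our results.

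\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Conventions for Appendices A--C.} Unsubscripted $c,C$ are positive constants independent of $m$ and $T$. A quantity is \emph{negligible} if it is $o(m^{-k})$ for every $k$. Amounts of packets, work and cost are divided by $mT$. Packets and work then arrive at mean rate one per unit area and unit time. The backlog $q=Q/(mT)$ has long-run mean $N\overline{h_2}/T$, and the long-run cost rate is $N\overline{h_1}$.

We use three elementary facts. The nonregular points have area $O(r^2)$. For any $\psi\ge0$,
\begin{equation}\label{eq:area}
(L_{ij}-Cr)\int_0^r\psi\le\int_{\{X\in A_i\text{ facing }A_j\}}\psi(\delta(X))\dd X\le L_{ij}\int_0^r\psi .
\end{equation}
Finally, since $r^2/\tau\sim\sigma^{-0.1}$, a UE moves farther than $r$ within an interval of length $\tau$ only with negligible probability.

\subsection{Properties of $\Psi$}

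The graph of pairs with $L_{ij}>0$ is connected. So any zero-sum change $v$ of the loads can be produced by a handover flow of size $O(|v|)$ on a fixed spanning tree, depending continuously on $v$. Taking $v=\beta-\bar\beta\mathbf 1-g$ gives a feasible plan and shows that $\Psi(0)<\infty$.

Convexity and monotonicity are clear from \eqref{eq:psi}, and they give continuity on $(0,\infty)$. For continuity at $0$, take nearly optimal rules for $h\downarrow0$. Then $x,y\to0$ in $L^1$, and $z$ is bounded in $L^3$. A weak limit of $z$ satisfies \eqref{eq:feas} almost surely with $x=y=0$. Weak lower semicontinuity of $\E\,d$ gives $\Psi(0)\le\Psi(0+)$.

\subsection{Two Single-Packet Bounds}

\begin{lemma}\label{lem:route}
Let $f\in\F$, and consider a delivered unit packet of service $\phi$. Let $f_*$ be the least price of the cells visited by its UE between arrival and delivery. Then its wired cost, plus its work priced at $f_i$ per unit at each server $i$, is at least $w_\phi f_*$.
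\end{lemma}
\begin{IEEEproof}
Give server $i$ the height $[f_*-f_i]^+$ and the UE the height $0$. A wireless transmission joins two nodes of height $0$. A wired hop changes the height by at most $\gamma c_{ij}$. Let $e_k$ be the height at which function $k$ runs, and put $e_0=e_{M_\phi}=0$. The wired cost is at least
\[
\frac1\gamma\sum_{k=1}^{M_\phi}s_{\phi,k}|e_k-e_{k-1}|
=\frac1\gamma\int_0^\infty\sum_ks_{\phi,k}\big|\I\{e_k>v\}-\I\{e_{k-1}>v\}\big|\dd v .
\]
Each maximal run $k,\dots,l-1$ of heights above $v$ contributes $s_{\phi,k}+s_{\phi,l}$ to the inner sum. By \eqref{eq:gamma}, this is at least $\gamma$ times the work of the run. So the wired cost is at least $\sum_kw_{\phi,k}e_k$. Function $k$ runs at a price of at least $f_*-e_k$, and the claim follows.
\end{IEEEproof}

The next bound is a standard optimal stopping calculation.

\begin{lemma}\label{lem:stop}
Let $Y$ be a one-dimensional Brownian motion started at $\delta>0$, and let $S_0$ be its hitting time of $0$. For $\Delta\ge0$ and $\vartheta>0$, put
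\[
v(\delta)=\vartheta\big([\sqrt{\Delta/\vartheta}-\delta]^+\big)^2\ \text{ (causal)},\qquad
v(\delta)=\E[\Delta-\vartheta S_0]^+\ \text{ (clairvoyant)}.
\]
Then $\E[\Delta\I\{S_0\le S\}-\vartheta S]\le v(\delta)$. This holds for every bounded stopping time $S$ in the causal case, and for every random time $S\ge0$ in the clairvoyant case. Moreover, $0\le v\le\Delta$ and
\[
\int_0^\infty v=\frac{2\Delta^{3/2}}{3\sqrt{3\chi\vartheta}} .
\]
\end{lemma}
\begin{IEEEproof}
In the causal case, $v$ is $C^1$ with $v''/2\le\vartheta$. So $v(Y_{t\wedge S_0})-\vartheta(t\wedge S_0)$ is a supermartingale. Optional stopping, $v(0)=\Delta$ and $v\ge0$ give the bound. The integral is $\Delta^{3/2}/(3\sqrt\vartheta)$.

In the clairvoyant case, the payoff is pathwise at most $[\Delta-\vartheta S_0]^+$. The reflection principle gives $\int_0^\infty\PP(S_0\le t)\dd\delta=\sqrt{2t/\pi}$. Hence $\int v=\vartheta\int_0^{\Delta/\vartheta}\sqrt{2t/\pi}\dd t=\frac23\sqrt{2/\pi}\,\Delta^{3/2}/\sqrt\vartheta$.
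\end{IEEEproof}

\subsection{Converse}

Theorem~\ref{thm:alg} gives $\limsup D_m(h)/(\sigma^3T)\le\chi\Psi(h)$. Let $D_\infty$ be the lower limit. Along a subsequence, choose policies with $\overline{h_1}\le\sigma h$ and $\overline{h_2}/(\sigma^3T)\to D_\infty$. Fix $\theta>0$ and a finite set $\F_0\subset\F$, and put $\vartheta=\theta/\sigma^2$.

\emph{Step 1: one window.} Consider the slots of $[t,t+\tau)$. Let $f\in\F_0$ maximize $W(f,G^m(t))$, and write $f(X)=f_i$ for $X\in A_i$. For a packet $p$ arriving in the window at time $t_p$, let $S_p$ be its delay, truncated at time $t+\tau$. Let $f_*(p)$ be the least price visited by its UE during $[t_p,t_p+S_p]$.

Since $0\le f_i\le c_i$, the surcharge at server $i$ is at least $f_i$ times the difference between its work and $\tau(a_i+\sigma\beta_i)$. Apply Lemma~\ref{lem:route} to the packets that both arrive and are delivered in the window. The other arrivals have mass at most $q_{\rm end}$, the backlog after the last slot. Therefore
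\begin{equation}\label{eq:window}
\text{cost}+\frac\vartheta T\sum_{s}q(s)+Cq_{\rm end}\ \ge\ \sum_p\big[w_{\phi(p)}f_*(p)+\vartheta S_p\big]-\tau\langle f,a+\sigma\beta\rangle ,
\end{equation}
where $s$ runs over the slots of the window and $\sum_p$ is weighted by mass.

\emph{Step 2: one packet.} If $X\in A_i$ faces $A_j$, let $V_{f,\phi}(X)=v(\delta(X))$, with $\Delta=w_\phi[f_i-f_j]^+$ in Lemma~\ref{lem:stop}. At other regular points let $V_{f,\phi}=0$. At nonregular points let $V_{f,\phi}=w_\phi\max_if_i$.

Condition on the positions and arrivals up to $t_p$, which determine $f$ and the UE's position $X$. Suppose the UE stays within $r$ of a regular $X$. Then it can see a new price only by reaching the line that it faces. Its distance to that line is a Brownian motion, and under a causal policy $S_p$ is a stopping time. By Lemma~\ref{lem:stop}, the conditional mean of the bracket in \eqref{eq:window} is at least $w_\phi f(X)-V_{f,\phi}(X)$, up to a negligible error.

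\emph{Step 3: all UEs.} For each fixed $f$, \eqref{eq:area} and $r^2=o(\sigma)$ give
\[
\sum_\phi\lambda_\phi\int V_{f,\phi}\le\frac{2\sigma K}{3\sqrt{3\chi\theta}}\sum_{(i,j)}L_{ij}\big([f_i-f_j]^+\big)^{3/2}+o(\sigma).
\]
The function $V_{f,\phi}$ is bounded and has integral $O(\sigma)$. So $m^{-1}\sum_uV_{f,\phi}(X_u(s))$ has mean $\int V_{f,\phi}$ and variance $O(\sigma/m)=O(\sigma^3)$. Since $\F_0$ is finite, we can replace this sum by the integral with an $L^1$ error $o(\sigma)$, even for the random $f$.

Also, $m(\rho_i(s)-\rho_i(t))$ is a sum of $mN$ independent centered terms in $\{-1,0,1\}$, each nonzero with probability $O(r)$. Hence $\E|\rho_i(s)-\rho_i(t)|=O(\sqrt{r/m})=o(\sigma)$. Arrivals are independent of positions, and $\sum_\phi\lambda_\phi w_\phi=1$. The right side of \eqref{eq:window} therefore has mean at least
\[
\tau\sigma\Big(\E\max_{f\in\F_0}W(f,G^m)-o(1)\Big),
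\]
uniformly in $t$ and in the policy.

\emph{Step 4: limits.} Average \eqref{eq:window} over all starting slots and divide by $N\tau\sigma$. The term $q_{\rm end}$ contributes $O(\sigma^2/\tau)=o(1)$. Let $m\to\infty$, and then let $\F_0$ increase to a dense subset of $\F$. Proposition~\ref{prop:dual}, with a measurable choice of minimizers, gives
\[
h+\theta D_\infty\ge\frac1N\E\max_{f\in\F}W(f,G)\ge\inf_{h'\ge0}\big[h'+\theta\chi\Psi(h')\big].
\]
Thus $D_\infty\ge\sup_{\theta>0}\inf_{h'\ge0}[\chi\Psi(h')+(h'-h)/\theta]$. The right side equals $\chi\Psi(h)$, because $\Psi$ is convex, nonincreasing and continuous.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\subsection{Choice of the Planning Rule}

\begin{lemma}\label{lem:rule}
There are $\varepsilon>0$ and a planning rule such that:
\begin{enumerate}
\item \eqref{eq:feas} holds for every $g$ with $\beta_i-2\varepsilon$ in place of $\beta_i$;
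\item $x$ and $y$ take finitely many values, $z$ takes values in a fixed lattice, and $|z(g)|\le C(1+|g|)$;
\item $\limsup_m\E\,d(z(G^m))\le N(\Psi(h)+\zeta/2)$;
\item $\limsup_m\E\,H(x(G^m),y(G^m))<Nh$ if $h>0$, and $x=y=0$ if $h=0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By continuity of $\Psi$, some rule has $\E\,d\le N(\Psi(h)+\zeta/4)$ and $\E H<Nh$, or $H=0$ if $h=0$. Partition the zero-sum hyperplane into finitely many sets with positive probability and null boundary under the law of $G$. Use a single set if $G=0$. Let $\bar g$ be the conditional mean of $G$ on the set containing $g$. The partition can be chosen to make $\E|G-\bar G|^3$ arbitrarily small.

Replace the plan by its conditional mean on each set. It is then feasible for $\bar g$, and by Jensen's inequality neither objective increases. Let $\ell$ be the resulting left side of \eqref{eq:feas} at $\bar g$. It has zero sum and takes finitely many values. For small $\kappa>0$, add to $z$ the spanning-tree flow that changes the loads by
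\[
(\bar g-g)+\kappa(\beta-\bar\beta\mathbf1-\ell).
\]
The loads at $g$ become $(1-\kappa)\ell+\kappa(\beta-\bar\beta\mathbf1)\le\beta+x-\kappa\bar\beta\mathbf1$. The added flow can be made arbitrarily small in $L^3$, so we may assume $\E\,d\le N(\Psi(h)+\zeta/2)$.

This rule has linear growth and is almost surely continuous at $G$. Since $G^m$ has bounded fourth moments, properties 3 and 4 follow. Finally, put $\varepsilon=\kappa\bar\beta/3$, and round $z$ down to a lattice so fine that each load changes by at most $\varepsilon$. Rounding down does not increase $d$.
\end{IEEEproof}

Call a plan \emph{possible} if this rule produces it for some $|g|\le\log m$. There are $(\log m)^{O(1)}$ possible plans, and their thresholds satisfy $b=O(\sigma\log m)$. All estimates below are uniform over these plans.

\subsection{Mean Effect of Holding}

\begin{lemma}\label{lem:strip}
Apply the holding rule to a one-dimensional Gaussian walk $Y$ started at $\delta$, with no interruptions. Let $P(\delta)$ be the probability of release at $Y\le-\eta$, and let $S$ be the holding time. Then
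\[
\int_\eta^rP(\delta)\dd\delta=\frac b2+O(\eta),\qquad
\int_\eta^r\E_\delta S\dd\delta=\chi\Big(\frac b2\Big)^3+o(\sigma^3).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Causal version.} The claim is trivial for $b\le\eta$, so let $\eta<\delta<b$. The overshoot of a centered Gaussian step over a nonnegative level, given that it is positive, is stochastically smaller than the absolute value of a step. As $T\ge\sigma^{-4}$, the overshoot at the exit from $(-\eta,b)$ has $L^2$ norm $O(\sigma^2)$. Optional stopping for the martingales $Y_t$ and $(Y_t+\eta)(b-Y_t)+t$ gives
\[
(b+\eta)P(\delta)=b-\delta+O(\sigma^2),\qquad \E_\delta S=(\delta+\eta)(b-\delta)+O(\sigma^2b).
\]
Integration gives $b/2+O(\eta)$ and $b^3/6+O(\eta b^2)$.

\emph{Clairvoyant version.} Let $M_t$ be the running maximum of the walk $\delta-Y$. Spitzer's formula gives $\E M_t=(2\pi T)^{-1/2}\sum_{1\le k\le tT}k^{-1/2}=\sqrt{2t/\pi}+O(\sigma^2)$. Hence
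\[
\mu(t):=\int_\eta^\infty\PP(M_t\ge\delta+\eta)\dd\delta=\E[M_t-2\eta]^+=\sqrt{2t/\pi}+O(\eta).
\]
For $t\le t_b:=\pi b^2/8$, the range $\delta>r$ contributes negligibly. Up to that error, the two integrals are $\mu(t_b)=b/2+O(\eta)$ and $t_b\mu(t_b)-\int_0^{t_b}\mu=\pi b^3/48+O(\eta b^2)$.
\end{IEEEproof}

Fix a possible plan and an epoch starting at $t_0$. The \emph{nominal process} applies this plan to the arrivals of the epoch, whatever the value of $G^m$, and ignores all transfers to the reserve after arrival. A held packet is assigned to $i$ or $j$ according to the side of the line on which it is released. In this process, the UEs are i.i.d.

Let $R_i(s,t)$ be the nominal work assigned to server $i$ in the slots of $[s,t)$, from offloaded and released packets. Put $n_i=\sum_j(y_{ji}-y_{ij}+z_{ji}-z_{ij})$. Offloading moves work from $i$ to $j$ at mean rate $\sigma y_{ij}$, and it affects a fraction $O(\sigma)$ of the packets. By \eqref{eq:b}, \eqref{eq:area} and Lemma~\ref{lem:strip}, work that will be handed over from $i$ to $j$ arrives at mean rate
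\[
\sum_\phi\lambda_\phi w_\phi L_{ij}\frac{\sigma z_{ij}\sqrt{w_\phi}}{KL_{ij}}+O(\eta)=\sigma z_{ij}+O(\eta).
\]
By stationarity, the joint law of holding time and assigned server is the same for every arrival slot. Sum over the arrival slots up to a given slot. The mean work assigned to $i$ in that slot is then at most the mean work eventually assigned to $i$ from one slot's arrivals. The same argument bounds the held mass by arrival rate times mean holding time. Therefore
\begin{align}
\E R_i(s,t)&\le(t-s)\big(a_i+\sigma n_i+O(\eta)\big),\label{eq:meanR}\\
\E[\text{held mass after any slot}]&\le\chi\sigma^3d(z)+o(\sigma^3).\label{eq:meanQ}
\end{align}

\subsection{Good Epochs}

For a fixed possible plan, consider three nominal quantities:
\begin{enumerate}
\item[(a)] $R_i(t_0,t)-(t-t_0)\rho_i(t_0)$, for a given $i$ and $t\le t_0+\tau$;
\item[(b)] the held mass, averaged over the epoch;
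\item[(c)] the held mass at the end of the epoch, plus the mass sent to the reserve on arrival.
\end{enumerate}
Each has the form $m^{-1}\sum_uZ_u$ with i.i.d.\ terms $|Z_u|\le C\tau$.

With probability $1-O(r)$, a UE stays farther than $C_\Gamma r$ from $\Gamma$ throughout the epoch. Its term in (b) and (c) is then zero. Its term in (a) is a centered arrival fluctuation of variance $O(\tau/T)$, plus $O(\sigma\tau)$ from offloading. Thus
\[
\E Z_u^2\le C(\tau^2r+\tau/T+\sigma^2\tau^2)\le C\sigma^{4.7}.
\]
Since $1/m\le\sigma^2$, each quantity has variance $O(\sigma^{6.7})$ and summands of size $O(\sigma^{3.9})$. By Bernstein's inequality, it deviates from its mean by more than $\sigma^{3.2}$ with probability at most $2\exp(-c\sigma^{-0.3})$.

Call the epoch \emph{good} if all of the following hold:
\begin{itemize}
\item $|G^m(t_0)|\le\log m$;
\item no such deviation occurs for any possible plan, any $i$, and any $t$ in a grid of slots with spacing of order $\sigma^{3.2}$;
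\item within the epoch, no UE moves farther than $r$, and none moves $\eta/2$ within time $2\sigma^{3.1}$.
\end{itemize}
Since $\eta^2/\sigma^{3.1}=\sigma^{-0.3}$, a union bound shows that the probability $p_{\rm bad}$ of a bad epoch is negligible.

In a good epoch, these bounds apply to the plan actually chosen. Use \eqref{eq:meanR}, the monotonicity of $R_i(t_0,\cdot)$, and property 1 of Lemma~\ref{lem:rule}. For all $s\le t$ in the epoch,
\begin{align*}
R_i(s,t)&\le(t-s)\big(\rho_i(t_0)+\sigma n_i+O(\eta)\big)+C\sigma^{3.2}\\
&\le(t-s)\big(a_i+\sigma(\beta_i+x_i-\varepsilon)\big)+C\sigma^{3.2}.
\end{align*}
The last rate is the capacity available to offloaded and listed packets, and their actual work is at most the nominal work. So the list never holds more than $C\sigma^{3.2}$.

In every slot, offloaded packets use a fraction $O(\sigma)$ of the capacity, so they always fit. The list is served at rate at least $a_i/2$. In a good epoch, a listed packet thus waits $O(\sigma^{3.2})$ and does not time out. At release, its UE is at distance at least $\eta$ from $\Gamma$, so it does not change cell during this wait.

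Hence a good epoch sends to the reserve only the mass in (c) and the final contents of the lists. The mass sent on arrival has mean $O(\eta\tau)=O(\sigma^{3.3})$. With \eqref{eq:meanQ}, the total work sent to the reserve is at most
\[
F=C\sigma^3\log^3m .
\]
A bad epoch sends at most $C\tau$.

\subsection{The Reserve}

Every reserve packet is in some cell. So in each slot, either the whole reserve is cleared or at least $\varepsilon\sigma/T$ of it is served. The reserve work is therefore at most the sum of two single-server queues of rate $\varepsilon\sigma/2$, one fed by good epochs and the other by bad epochs.

The first queue receives at most $3F$ in any interval of length $\tau$, and $F/\sigma=o(\tau)$. Its busy periods last $O(F/\sigma)$. By Little's law, its mean content is $O(F^2/(\sigma\tau))=O(\sigma^{3.1}\log^6m)$.

For the second queue, let $B_n$ count the bad epochs among the last $n$, including the current one. If the current busy period contains input from $n$ consecutive epochs, it covers at least $n-2$ whole epochs. The content is thus at most
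\begin{equation}\label{eq:bad}
C\tau\sum_{n\ge1}n\,\I\{B_n>c\sigma[n-2]^+\}.
\end{equation}
For $n\le m^4$, use $\PP(B_n>0)\le np_{\rm bad}$.

For larger $n$, note that goodness depends only on the paths and arrivals in that epoch and the next. From any initial configuration, the joint law of the positions after time $t$ is within $Cme^{-ct}$ of uniform in total variation. The Doob martingale of $B_n$, revealed one epoch at a time, therefore has increments $O(\tau^{-1}\log m)$. For $n>m^4$, Azuma's inequality bounds the probability in \eqref{eq:bad} by
\[
\exp\big(-cn\sigma^2\tau^2/\log^2m\big)\le\exp(-n/m^3).
\]
So the mean of \eqref{eq:bad} is negligible, uniformly in time. As $\min_\phi w_\phi>0$, the mean mass in the reserve is $o(\sigma^3)$.

\subsection{Delay and Cost}

The time-out bounds the mean listed mass by $O(\sigma^{3.1})$. By (b) and \eqref{eq:meanQ}, the average held mass in a good epoch is at most $\chi\sigma^3d(z(G^m))+o(\sigma^3)$. In a bad epoch it is at most $C\tau$. Adding the reserve,
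\[
N\overline{h_2}/T\le\chi\sigma^3\,\E\,d(z(G^m))+o(\sigma^3).
\]
Property 3 of Lemma~\ref{lem:rule} and $\chi<2$ give the delay bound.

Given the positions, the mean cost rate in slot $t$ is at most
\[
\sigma\sum_ic_ix_i+\sigma\gamma\sum_{(i,j)}c_{ij}y_{ij}\,\rho_i(t)/a_i .
\]
Since $y$ is bounded and $\E|\rho_i(t)-a_i|\to0$, property 4 gives $\overline{h_1}\le\sigma h$ for large $m$. If $h=0$, no cost is ever incurred.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:fcfs}}\label{app:fcfs}

Put $D=\overline{h_2}/T$. We may assume $D\le\sigma^2$. Call a packet \emph{moved} if it is served outside the cell in which it arrived. Let $J$ be the upper long-run mean arrival rate of moved packets.

\emph{Lower bound on $J$.} Take $i$ with $\E[G_i-\beta_i]^+>0$, and consider a window of length $\tau'=\sqrt\sigma$, rounded to slots. A UE changes cell within time $s$ with probability at most $C\sqrt s$. As in Step~3 of the converse, $\rho_i$ therefore changes by $o(\sigma)$ in $L^1$ over the window. Condition on the positions and apply Jensen's inequality. The positive part of the work arriving in $A_i$ minus the capacity of server $i$ has mean at least $\sigma\tau'(\E[G_i-\beta_i]^+-o(1))$.

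This excess is either moved or still waiting at the end of the window. Averaging over windows gives $c\sigma\tau'\le C(J\tau'+D)$. Since $D=o(\sigma\tau')$, we get $J\ge c\sigma$.

\emph{Upper bound on $J$.} Let $E_t(s)$ be the event that some packet from slot $t$ still waits after slot $t+s$. On this event, one server spent all of slot $t+s$ on packets of age at least $s$. Counting their delays shows that the long-run mean of $\PP(E_t(s))$ is at most $CD/s$.

Let $m\Pi_t(s)$ be the number of UEs that leave their cell during $[t,t+s]$. With $\mu=C\sqrt s$, we have $\E\Pi_t(s)\le\mu$ and $\operatorname{Var}\Pi_t(s)\le\mu/m$. Hence $\E[\Pi_t(s)-2\mu]^+\le1/m\le\sigma^2$.

The moved packets from slot $t$ with delay in $(s,2s]$ have mass at most $(C/T)\I\{E_t(s)\}\Pi_t(2s)$. They contribute at most $C(D/\sqrt s+\sigma^2)$ to $J$. Let $s_0=\max\{D,\sigma^3\}$, rounded up to slots. Delays of at most $s_0$ contribute $C\sqrt{s_0}$, and delays above $1$ contribute $CD$. Summing over $s=2^ks_0\le1$ gives
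\[
J\le C\sqrt{s_0}+C\sigma^2\log m\le C\sqrt D+o(\sigma).
\]
The two bounds give $D\ge c\sigma^2$.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:grid}}\label{app:grid}

Here $G$ is standard white noise on $\mathbb Z_n^2$ minus its average. For a signed edge flow $J$, let $\operatorname{div}J$ be the net outflow. All constants in this appendix are absolute.

\emph{Upper bounds.} For a dyadic block $B$ of side $2^k$, $k\ge1$, define $G_B$ on each quarter of $B$ as the quarter's average of $G$ minus the block's average. Then $G=\sum_BG_B$, the $G_B$ are independent centered Gaussians, and the law of $2^k\|G_B\|_\infty$ does not depend on $k$. Equalizing along rows and then along columns gives a flow $J_B$ inside $B$. It is linear in $G_B$, with $\operatorname{div}J_B=G_B$ and $\|J_B\|_\infty\le C2^k\|G_B\|_\infty$.

Put $k_0=\lceil\log_2R\rceil$. Let $J$ be the sum of $J_B$ over all blocks with $k\le k_0$, and over those larger blocks with $\|G_B\|_\infty>\frac13\bar\beta\,2^{-(k-k_0)/2}$. The omitted terms sum to less than $\bar\beta$, so $G-\operatorname{div}J\le\bar\beta$.

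An edge lies inside at most one block of each size. The levels $k\le k_0$ contribute a centered Gaussian flow of variance $O(k_0)$. If larger blocks exist, then $2^{k_0}\bar\beta\ge1$, and Gaussian tails show that their $L^3$ norms have a bounded sum. So the flow on each edge has $L^3$ norm $O(\sqrt{\log R})$. Carrying $J$ by handover bounds $\Psi(0)$. Carrying it by wire gives $\Psi(h)=0$ for $h\ge C\gamma\sqrt{\log R}$.

\emph{Lower bound.} We test against a smoothed Poisson equation, a device familiar in random matching \cite{clps}. Let $J$ be the net wired and handover flow of any planning rule. Then $G=\operatorname{div}J-I+\bar\beta$, where $I\ge0$ and $\|I\|_1=N\bar\beta$. Let $P_t$ be the heat semigroup of the lattice Laplacian, with kernel $p_t$. Let $\nabla_1$ be the horizontal difference, and put $\mathcal S=\int_0^{R^2}\nabla_1P_t\dd t$. Then
\begin{equation}\label{eq:S}
\mathcal SG=\mathcal S\operatorname{div}J-\mathcal SI .
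\end{equation}
Write $\mu_\omega=4\sin^2(\omega_1/2)+4\sin^2(\omega_2/2)$ for the frequencies $\omega$ of $\mathbb Z_n^2$. Each coordinate of $\mathcal SG$ is a centered Gaussian with variance
\[
\frac1{2N}\sum_{\omega\ne0}\frac{(1-e^{-R^2\mu_\omega})^2}{\mu_\omega}\ge c\log R .
\]

For $j\le3$, the standard heat kernel estimates give
\[
\sum_v|\nabla^jp_t(v)|\Big(1+\frac{|v|}{\sqrt{1+t}}\Big)\le C(1+t)^{-j/2}.
\]
They hold on $\mathbb Z^2$ and pass to the torus by periodization. The case $j=1$ yields $\|\mathcal SI\|_1\le CR\bar\beta N\le CN$.

The operator $\mathcal S\operatorname{div}$ has a bounded Fourier multiplier. By the cases $j=2,3$, its kernel $\mathcal K$ satisfies, for $u\ne0$,
\[
\sum_{|v|>2|u|}|\mathcal K(v-u)-\mathcal K(v)|\le C\int_0^\infty\min\Big\{\frac{|u|}{(1+t)^{3/2}},\frac1{|u|(1+t)^{1/2}}\Big\}\dd t\le C .
\]
On a doubling metric measure space, an $L^2$-bounded operator whose kernel satisfies this condition is of weak type $(1,1)$. Its constant depends only on these two bounds and the doubling constant \cite[Ch.~III]{cw}. Thus $\#\{|\mathcal S\operatorname{div}J|>s\}\le C\|J\|_1/s$ for all $s>0$.

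Take $s=c\sqrt{\log R}$ with $c$ small. By \eqref{eq:S},
\[
N/2\le\E\,\#\{|\mathcal SG|>2s\}\le C(\E\|J\|_1+N)/s .
\]
For large $R$, this gives $\E\|J\|_1\ge cN\sqrt{\log R}$. If the rule has $\E H\le Nh$, H\"older's inequality gives
\[
\frac{\E\|J\|_1}N\le\frac h\gamma+C\Big(\frac{K^2\,\E\,d}N\Big)^{1/3}.
\]
The lower bound on $\Psi(h)$ follows.\hfill$\blacksquare$

\end{document}
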